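\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Analysis of Multistage Online \\ Maxmin Allocation with Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multistage online maxmin allocation problem, $m$ indivisible entities are distributed among $n$ players at each of the time steps $1,\ldots,\tau$, under restriction lists and values that vary with time. At every step, a solution earns the total value held by the poorest player, plus a fixed reward for each entity that stays with its player. Given a lookahead of $w \geq 1$ steps and a $\rho$-approximation algorithm for the single-shot problem, Cheng's algorithm MSMaxmin has competitive ratio $(1-c_0)\rho$, where $c_0 > 0$ solves $wc_0^2 = \rho(w+1)(1-c_0)$. We give a short, self-contained proof of this theorem for the same algorithm. A direct count replaces the two inductions in the original proof. The case analysis is replaced by a single inequality, which says that the larger of two numbers is at least their weighted average. The running time bounds follow too, without a search tree and with one logarithmic factor removed.
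\end{abstract}

\section{Introduction}

The \emph{maxmin allocation} problem, also called the \emph{Santa Claus} problem, asks us to divide a set $E$ of $m$ indivisible \emph{entities} among a set $P$ of $n$ \emph{players} so that the poorest player receives as much value as possible. Achieving an approximation ratio better than $1/2$ is NP-hard~\cite{BD05}. For every fixed $\eps > 0$, a ratio of $\Omega(n^{-\eps})$ is attainable in polynomial time~\cite{CCK09}. We treat this single-shot problem as a black box: $\mathcal{A}$ is any $\rho$-approximation algorithm for it, where $\rho \in (0,1]$, and $T(m,n)$ is the running time of $\mathcal{A}$.

A multistage version was introduced in~\cite{BEM18}. At each time $t \in [1,\tau]$, an entity $e$ may only go to a player in its \emph{restriction list} $L_t(e) \subseteq P$. It is worth $v_t(e,p) \geq 0$ to player $p$, with $v_t(e,p) = 0$ for $p \notin L_t(e)$. A solution collects the total value of the poorest player at every step. It also collects a \emph{stability reward} $\Delta \geq 0$ whenever an entity stays with one player for two consecutive steps. An online algorithm with \emph{$w$-lookahead} must commit to its allocation for time $t$ after seeing the input up to time $t+w$.

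With arbitrary lists and no lookahead, no constant competitive ratio is possible, whereas 1-lookahead allows a ratio of about $\frac{\rho}{4\rho+2}$~\cite{BEM18}. Cheng~\cite{C21} improved this ratio and extended it to every $w \geq 1$ with an algorithm named MSMaxmin. Its competitive ratio is $(1-c_0)\rho$, where $c_0 > 0$ solves $wc_0^2 = \rho(w+1)(1-c_0)$. The proof in~\cite{C21}, which is the only one we know of, has two parts. The first shows that certain greedy allocations collect a $\frac{w}{w+1}$ fraction of the best possible stability reward. It uses two inductions, each with several cases, and it follows how the greedy allocations are revised over time. The second part derives eight inequalities, one for each way a period of the algorithm can turn out, and then examines how they combine at the boundary between two periods.

In this paper, we give a shorter proof of the whole of Cheng's theorem~\cite[Theorem~4.3]{C21}. The algorithm, the division into two parts, and the use of a convex combination in the second part are Cheng's. What is new is how the two parts are proved. For the first, we charge every reward of the optimal solution to the greedy interval in which it begins, and we bound the charge to each interval separately. This needs no induction, and it does not use the offline optimality of the greedy algorithm. For the second, we observe that MSMaxmin derandomizes independent coin flips by the classical method of conditional expectations~\cite{ES73,R88}. This suggests a potential under which every period satisfies the same inequality. Potentials are a known tool for derandomizing online algorithms; see the discussion in~\cite{BBJ24}. Adding an incentive for future rewards to the profit, and then comparing the maximizer with two candidates, was used in~\cite{BEST21} for multistage problems whose feasible solutions do not change. Our proof does not invoke any of these results.

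\section{Notation}

All intervals are intervals of integers. The instance $I_t$ consists of $L_t(\cdot)$ and $v_t(\cdot,\cdot)$. For $t > \tau$, all lists are empty; such an instance has only the empty allocation and needs no call of $\mathcal{A}$. An \emph{allocation} $C_t$ for $I_t$ is a set of pairs $(e,p)$ with $p \in L_t(e)$ in which no entity occurs twice. We write $C_{a:b}$ for a sequence $C_a,\ldots,C_b$ of allocations, and we put $C_0 = \emptyset$. Define
\[
\nu(C_{a:b}) = \sum_{t=a}^{b} \, \min_{p \in P} \sum_{e\,:\,(e,p) \in C_t} v_t(e,p),
\qquad
\lambda(C_{a:b}) = \Delta \sum_{t=a}^{b-1} |C_t \cap C_{t+1}|.
\]
The objective value of a solution $C_{1:\tau}$ is $\lambda(C_{1:\tau}) + \nu(C_{1:\tau})$.

\section{Multistage online maxmin allocation}

This section restates the algorithm of~\cite{C21}. It has a parameter $c \in (0,1)$.

\subsection{Overview and periods}

MSMaxmin computes two candidate solutions. The greedy solution $S_{1:\tau}$ aims at a large $\lambda$, and the solution $B_{1:\tau}$ produced by $\mathcal{A}$ aims at a large $\nu$. Time is cut into consecutive \emph{periods}, and in each period the output $A_{1:\tau}$ copies one of the candidates.

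Here is the intuition for our analysis. Imagine that each period independently copies $S$ with probability $c$, and $B$ otherwise. Each term of $\nu(B_{1:\tau})$ is then collected with probability at least $1-c$. Each stability reward of $S$ depends on at most two coins, so it is collected with probability at least $c^2$. These are the coefficients that we are after. Instead of flipping a coin, MSMaxmin takes the outcome that is better if the next coin is still regarded as random.

\subsection{Greedy allocations}

For every entity $e$, the algorithm stores a family of disjoint \emph{assignment intervals}, which is initially empty. Each interval is labeled with a player who is in the list of $e$ throughout the interval. The allocation $S_j$ gives $e$ to the label of its interval containing $j$, if there is one.

Intervals are created by the greedy procedure of~\cite{BEM18}, called StableEntity$(e,s,s+w)$ in~\cite{C21}. It scans the window $[s,s+w]$ from left to right. On reaching an uncovered time $a$ with $L_a(e) \neq \emptyset$, it finds the largest $b \leq s+w$ such that $L_a(e) \cap \cdots \cap L_b(e) \neq \emptyset$. It stores $[a,b]$, labeled with a player in this intersection, and resumes at $b+1$.

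\subsection{Online algorithm}

Define
\begin{align*}
g_j &= \Delta \cdot (\text{number of stored intervals, over all entities, that contain $[j,j+1]$}), \\
\ell_{j+1} &= \begin{cases} g_j & \text{if $A_j = S_j$,} \\ 0 & \text{otherwise.} \end{cases}
\end{align*}
Thus $S$ earns at least $g_j$ between times $j$ and $j+1$, and choosing $A_{j+1} = S_{j+1}$ earns the output at least $\ell_{j+1}$ between these times. All stored intervals lie in $[1,\tau]$, so $g_j = \ell_{j+1} = 0$ for $j = 0$ and for $j \geq \tau$.

The first period starts at time 1. Algorithm~\ref{alg:main} is run whenever a period starts. At any other time, MSMaxmin outputs an allocation that it has already chosen.

\begin{algorithm}[ht]
\caption{MSMaxmin at a period start time $s$}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{every entity $e$ that has no stored interval containing $[s-1,s]$} \label{line:for}
\STATE{delete the intervals of $e$ inside $[s,s+w]$ and call StableEntity$(e,s,s+w)$} \label{line:greedy}
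\ENDFOR
\STATE{$t \leftarrow$ the largest time in $[s,s+w]$ such that every stored interval either contains $[s,t]$ or is disjoint from it} \label{line:period}
\STATE{$B_j \leftarrow \mathcal{A}(I_j)$ for every $j \in [s,t]$}
\IF{$\nu(B_{s:t}) \geq \ell_s + \sum_{j=s}^{t-1} g_j + c\,g_t$} \label{line:test}
\STATE{$A_{s:t} \leftarrow B_{s:t}$}
\ELSE
\STATE{$A_{s:t} \leftarrow S_{s:t}$}
\ENDIF
\STATE{output $A_s$; the current period is $[s,t]$, and the next one starts at $t+1$}
\end{algorithmic}
\end{algorithm}

This is the pseudocode of~\cite{C21} in different notation. There, $t$ is described as the first time from $s$ on that equals $s+w$, ends an interval, or immediately precedes one, which is the same number. The three terms on the right side of line~\ref{line:test} are the terms written there as $L$, $\lambda(S_{s:t})$, and $c_0 R$. That pseudocode also sets $L$ or $R$ to zero at the end of a period of the form $[r,r+w]$. This is automatic, because no interval that is created by time $r$ extends past $r+w$, and so $g_{r+w} = 0$.

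\section{Analysis}

Line~\ref{line:greedy} only touches intervals that start at the current time or later. So once a period $[s,t]$ has been chosen, no interval that meets $[1,t]$ is ever created or deleted. In particular, every $S_j$ and $g_j$ already has its final value when the algorithm uses it. We may therefore analyze the solution using only the intervals that are stored at the end of the run. By line~\ref{line:period}, \emph{each of these intervals is a union of periods}.

We first compare these intervals with an arbitrary solution.

\begin{lemma}
\label{lem:stable}
Every solution $X_{1:\tau}$ satisfies $\lambda(X_{1:\tau}) \leq \frac{w+1}{w} \sum_{j=1}^{\tau} g_j$.
\end{lemma}
\begin{proof}
Fix an entity $e$. Call a time $j$ \emph{rewarded} if $X_j$ and $X_{j+1}$ give $e$ to the same player.

Every rewarded time $j$ lies in an interval of $e$. Indeed, let $[s,t]$ be the period containing~$j$. If StableEntity was called for $e$ at time $s$, it covered $j$ because $L_j(e) \neq \emptyset$. Otherwise, an interval of $e$ contains $s$, and hence all of $[s,t]$.

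Now take an interval $[a,b]$ of $e$. A period starts at $a$, and no interval of $e$ contains $[a-1,a]$, so $[a,b]$ was created by StableEntity$(e,a,a+w)$. If $b < a+w$, no player may hold $e$ throughout $[a,b+1]$, so at most $b-a$ of the times in $[a,b]$ are rewarded. If $b = a+w$, then $[a,b]$ has only $w+1 = \frac{w+1}{w}(b-a)$ elements. In both cases, $[a,b]$ contains at most $\frac{w+1}{w}(b-a)$ rewarded times, each worth $\Delta$, and it contributes exactly $\Delta(b-a)$ to $\sum_j g_j$. Summing over all intervals of all entities proves the lemma.
\end{proof}

We can now prove Cheng's theorem. In~\cite{C21}, the term $wmn$ below carries an extra factor $\log(wn)$.

\begin{theorem}
\label{thm:main}
Let $w \geq 1$ and $c \in (0,1)$, and let $\mathcal{A}$ be a $\rho$-approximation algorithm for the single-shot problem with running time $T(m,n)$. The output $A_{1:\tau}$ of \emph{MSMaxmin} and an optimal offline solution $O_{1:\tau}$ satisfy
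\begin{equation}
\lambda(A_{1:\tau}) + \nu(A_{1:\tau}) \;\geq\; \frac{wc^2}{w+1}\,\lambda(O_{1:\tau}) + (1-c)\rho\,\nu(O_{1:\tau}).
\label{eq:main}
\end{equation}
In particular, \emph{MSMaxmin} has competitive ratio $(1-c_0)\rho$ when $c$ is set to the positive root
\[
c_0 = \frac{\sqrt{\rho^2(w+1)^2 + 4\rho w(w+1)} - \rho(w+1)}{2w}
\]
of $wc^2 = \rho(w+1)(1-c)$. A time step costs $O(wmn + w \cdot T(m,n))$ if it starts a period, and $O(m)$ otherwise. All calls of $\mathcal{A}$ together cost $O(\tau \cdot T(m,n))$.
\end{theorem}
\begin{proof}
Take a period $[s,t]$. Let $G = \lambda(A_{s-1:t}) + \nu(A_{s:t})$ be its share of the objective value, and let $h = \sum_{j=s}^{t-1} g_j$. If the period copies $B$, then $G \geq \nu(B_{s:t})$ and $\ell_{t+1} \geq 0$. If it copies $S$, then $G \geq \ell_s + h$ and $\ell_{t+1} = g_t$. The two resulting lower bounds on $G + c\,\ell_{t+1}$ are the two sides of the test in line~\ref{line:test}, and the algorithm picks the larger one. Therefore,
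\begin{align*}
G + c\,\ell_{t+1}
&\geq \max\bigl\{\nu(B_{s:t}),\ \ell_s + h + c\,g_t\bigr\} \\
&\geq (1-c)\,\nu(B_{s:t}) + c\,(\ell_s + h + c\,g_t) \\
&\geq c\,\ell_s + (1-c)\,\nu(B_{s:t}) + c^2 \sum_{j=s}^{t} g_j.
\end{align*}
Sum over all periods. The $\ell$ terms telescope, and the first and last of them are zero. We obtain
\[
\lambda(A_{1:\tau}) + \nu(A_{1:\tau}) \;\geq\; c^2 \sum_{j=1}^{\tau} g_j + (1-c)\,\nu(B_{1:\tau}).
\]
Lemma~\ref{lem:stable} and $\nu(B_{1:\tau}) \geq \rho\,\nu(O_{1:\tau})$ now give~\eqref{eq:main}. The polynomial $wc^2 - \rho(w+1)(1-c)$ is negative at $0$ and positive at $1$, so $c_0 \in (0,1)$. At $c = c_0$, both coefficients in~\eqref{eq:main} equal $(1-c_0)\rho$.

As for the running time, StableEntity can keep the running intersection of the lists as a vector of $n$ bits. It reads each list in its window at most twice, so it takes $O(wn)$ time per entity. Each entity has $O(w)$ intervals that meet $[s-1,s+w]$, and they are disjoint. Hence finding $t$, evaluating the test, and copying the allocations take $O(w(m+n))$ time. The algorithm $\mathcal{A}$ is called at most $w+1$ times per period and at most $\tau$ times in all. A time step that does not start a period only outputs at most $m$ pairs.
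\end{proof}

In the analysis of~\cite{C21}, $\lambda$ omits the reward between two adjacent intervals that happen to have the same label. We have credited $A_{1:\tau}$ with no such reward, so the theorem holds under that convention as well.

The averaging step may look wasteful, and it was left open in~\cite{C21} whether the analysis is tight. The following example, which is not needed for Theorem~\ref{thm:main}, shows that the ratio $(1-c_0)\rho$ is tight for MSMaxmin with $c = c_0$. It assumes that StableEntity breaks ties toward the smallest player index and that $\mathcal{A}$ may return any $\rho$-approximate allocation.

Let $P = \{1,2,3\}$, $\Delta = 1$, and $\eps \in (0,1)$, and let $[1,\tau]$ consist of $N$ blocks of $w+1$ steps. An entity $e_0$ of value zero has the list $\{1,3\}$ in odd blocks and $\{2,3\}$ in even blocks. Three more entities have the list $P$ at odd times, and another three have the list $P$ at even times; their lists are empty otherwise. Then every period is a single step, and the intervals of $e_0$ are the blocks, labeled alternately 1 and 2. So $\lambda(S_{1:\tau}) = \sum_j g_j = Nw$. Player 3 receives nothing in $S$, so $\nu(S_{1:\tau}) = 0$.

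Put $x_j = (1-\eps)(g_{j-1} + c_0 g_j) > 0$. At time $j$, let the $i$-th of the three entities with list $P$ be worth $x_j/\rho$ to player $i$ and $x_j$ to the others. The optimum of $I_j$ is $x_j/\rho$, so $\mathcal{A}$ may return a cyclic shift of the optimal allocation of these three entities, which has value $x_j$. The test in line~\ref{line:test} then fails at every step, and MSMaxmin earns $Nw$. An offline solution that leaves $e_0$ with player 3 and solves every $I_j$ optimally earns $N(w+1) - 1 + (1-\eps)(1+c_0)Nw/\rho$. As $N \to \infty$ and $\eps \to 0$, this amount divided by $Nw$ tends to
\[
\frac{w+1}{w} + \frac{1+c_0}{\rho} = \frac{c_0^2}{(1-c_0)\rho} + \frac{1-c_0^2}{(1-c_0)\rho} = \frac{1}{(1-c_0)\rho}.
\]

\section{Conclusion}

We have derived the guarantee of MSMaxmin from two facts. A greedy interval can lose a reward against another solution only after it has earned $w$ rewards. The better of two choices is at least as good as a coin flip between them. The second argument uses nothing about the maxmin objective except that it is non-negative. So~\eqref{eq:main} holds, with the same proof, for any non-negative single-step objective on allocations that has a $\rho$-approximation algorithm. We have not determined the best competitive ratio that some other algorithm can achieve with $w$-lookahead.

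\end{document}
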